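# Few Looks at the Clock: A Tight 1/k Law for MDPs with Exponential Action Durations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal policies for MDPs with random action durations consult the time-to-deadline after every action. We ask how much reward is lost if the agent may read the clock only $k$ times. Suppose that durations are exponential with a common rate $\lambda$, the deadline is $\Delta$, and rewards are nonnegative, at most $R$ per action and at most $B$ in total. We give a randomized execution method, *Replay*, that loses $O(\min\{R\sqrt{\lambda\Delta},B\}/(k+1))$ in every such MDP. A matching lower bound holds for all policies when $\lambda\Delta$ is large and $k+1\le\lambda\Delta/2$. Equally spaced readings, by comparison, can lose order $1/\sqrt k$. In particular, $O(1/\epsilon)$ readings achieve the optimal probability of reaching a goal on time to within $\epsilon$, whatever the horizon and the number of states. For action-dependent durations, including Phase-type durations with hidden phases, we prove a loss of $O(R\sqrt\Delta/(k+1))$ when $k+1\le\Delta^{1/4}$, with a constant that depends on the duration distributions.

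**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Algorithms, Theory

**Keywords:** Continuous State Markov Decision Process, Conditional Policies, Limited Adaptivity, Gamma Distributions, Planning with Limited Resources

## 1. INTRODUCTION

An autonomous vehicle often spends a continuous resource, such as time or energy, in random amounts. Planning algorithms treat the remaining amount as part of the state. For a resource such as battery charge, however, an accurate measurement can be costly. It is then important to know how many measurements a good plan needs. We call the resource *time* and a measurement a *reading of the clock*.

Three lines of work bear on this question. The first assumes *free readings*. The CPH algorithm of Marecki, Topol and Tambe [13] computes value functions analytically for exponential durations, and Fearnley et al. [9] approximate optimal time-dependent control in continuous-time MDPs. The second assumes *no readings*. Baier et al. [2] and Rabe and Schewe [14] study optimal time-abstract policies, which can be strictly worse even when all rates are equal [2]. In the terms of [13], these two extremes are conditional and unconditional policies.

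The third line, *limited adaptivity*, is the closest to our question. Dean, Goemans and Vondrák [6] compared adaptive and non-adaptive policies for stochastic knapsack, and Barak and Talgam-Cohen [3] interpolate between them with $k$ adaptive queries. Those results are approximation ratios for knapsack problems. They do not cover MDPs, where any step can be an irreversible decision. We know of no earlier bound on the loss from $k$ readings in general MDPs.

A natural guess for this loss is order $1/\sqrt k$. Let $\alpha=\lambda\Delta$ be the expected number of actions. With $k$ readings, the agent's estimate of the time is typically wrong by $\sqrt{\alpha/k}$ action lengths, as in remote estimation of a Wiener process [16].

We show that the loss is of order $1/k$. Replay feeds the optimal policy a *surrogate clock*, built from durations observed earlier. This clock is inaccurate for most of the run, but it has exactly the law of a real clock, and its errors nearly cancel by the deadline. With $w=\min\{R\sqrt\alpha,B\}$, our results are as follows.

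* For exponential durations, Replay loses $O(w/(k+1))$ for all $\alpha$ and $k$ (Theorem 1).
* For large $\alpha$, one MDP forces a loss of $\Omega(w/(k+1))$ on every policy, for all $k+1\le\alpha/2$ (Theorem 3). Equally spaced readings can lose $\Omega(w/\sqrt k)$ (Proposition 2).
* For durations from a finite family with densities and finite fourth moments, the loss is $O(R(\sqrt\Delta/(k+1)+k+1))$, with a constant depending on the family (Theorem 2).

Several ingredients have precedents. Delayed observations are replayed to an unmodified algorithm in [11]. Stretching a sample into a slightly larger one is the idea of sample amplification [1]. Splitting and refilling gamma variables underlies the processes of [12]. The sine profile of our schedule is the one that gives accuracy $1/k$ in optimal quantum clocks [5].

## 2. ILLUSTRATIVE DOMAIN

Consider a longer version of the rover domain of [4, 13]. The rover passes a sequence of sites. At each site it configures an instrument to favor either an early measurement, which will almost surely be completed, or a late one, which competes with the deadline. The instrument jams at a random site and keeps its last configuration.

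Every decision may therefore be the one that counts, and the best configuration depends on the time left. Section 6 shows that this domain is, up to a constant factor, the hardest for an agent with few readings.

## 3. MDPS WITH FEW CLOCK READINGS

### 3.1 Model

We use the model of [13], with finite sets of states and actions. Action $a$ leads from $s$ to $s'$ with probability $P(s'|s,a)$. Its reward $R(s,a,s')\in[0,R]$ is collected if it finishes before the deadline. The rewards along any path sum to at most $B\in(0,\infty]$. The case $R=B=1$ includes maximizing the probability of reaching a goal on time.

Except in Section 5.2, durations $E_1,E_2,\dots$ are independent and exponential with a common rate. We scale time so that $\lambda=1$ and the deadline is $\alpha$. Transitions are generated by independent uniform *transition variables*, which are independent of the durations.

A *$k$-reading policy* knows the initial time-to-deadline, observes all states, and may use memory and private randomness. After any action it may read the elapsed time, at most $k$ times in total and at steps of its own choice. We let execution continue without reward after the deadline. Being told that the deadline has passed would not help, since no later decision matters.

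### 3.2 Notation

Let $T_i=E_1+\dots+E_i$. Let $V_s(t)$ be the optimal value with free readings and time-to-deadline $t$, with $V_s(t)=0$ for $t\le0$. Let $\pi^*(s,t)$ be an optimal action, chosen arbitrarily for $t\le0$. The *loss* of a policy started in $s$ is $V_s(\alpha)$ minus its expected reward.

Gamma$(a)$ denotes the gamma law with shape $a$ and rate 1, with distribution function $F_a$ and density $f_a$. Gamma$(0)$ is the constant 0. We write $\Phi$ for the standard normal distribution function and $x^+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Policy execution.** Suppose that the agent produces independent exponential variables $\tilde E_1,\tilde E_2,\dots$, independent of the transition variables, and knows $\tilde E_i$ once action $i$ has finished. Put $\tilde T_i=\tilde E_1+\dots+\tilde E_i$. The agent *follows this surrogate clock from $t$* if it executes $\pi^*(s_i,t-\tilde T_i)$ in the state $s_i$ reached after $i$ actions.

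The states, actions and surrogate times then have exactly the law of an optimal run. Reward is lost only on actions that finish before the deadline on the surrogate clock, but not on the real one.

## 4. ANALYTICAL SOLUTION

We first bound the value of extra time. We then explain the rate $1/k$ for long horizons, and finally build a surrogate clock that works for every horizon.

### 4.1 Value Function

**LEMMA 1.** *For $u\le v$,*
$$0\le V_s(v)-V_s(u)\le\min\{R(v-u),\;B(\sqrt{v^+}-\sqrt{u^+})\}.$$

PROOF. Monotonicity is clear. An agent with time $u$ can act as if it had time $v$. It misses at most $v-u$ actions on average, which gives the first bound. By continuity, we may assume $u>0$ for the second.

The agent can also act as if it had time $v$ while multiplying all elapsed times by $v/u$. Its reward is a function, with values in $[0,B]$, of the transition variables and of the completion times as fractions of the horizon. These fractions form a Poisson process on $[0,1]$ of intensity $u$ instead of $v$.

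The total variation distance between the two processes equals that between Poisson$(u)$ and Poisson$(v)$. These laws have Hellinger affinity $\rho=e^{-(\sqrt v-\sqrt u)^2/2}$, so the distance is at most $\sqrt{1-\rho^2}\le\sqrt v-\sqrt u$. $\square$

### 4.2 Replaying the Previous Block

Divide the run into blocks of actions, and let each surrogate block repeat the luck of the preceding real block. If the blocks have equal lengths, all errors cancel except those of the first and last block. That leaves an error of order $\sqrt{\alpha/k}$. Tapering the block lengths does better.

**PROPOSITION 1.** *For fixed $k\ge0$ and $\alpha\to\infty$, there is a $k$-reading policy whose loss, uniformly over MDPs, is at most*
$$(1+o(1))\,R\sqrt{2\alpha/\pi}\,\sin\frac{\pi}{2k+4}.$$

PROOF. Let $u_j=\sqrt{2/(k+2)}\,\sin(\pi j/(k+2))$, so that $u_0=u_{k+2}=0$ and $\sum_{j=1}^{k+1}u_j^2=1$. Use $k+1$ blocks, with $m_j=\lfloor\alpha u_j^2\rfloor$ actions in block $j$, and read the clock after each of the first $k$.

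Let $O_j$ be the real length of block $j$ and put $Z_j=\Phi^{-1}(F_{m_j}(O_j))$. With a private standard normal $Z_0$, the $Z_j$ are independent standard normals. Give block $j$ the surrogate length $F_{m_j}^{-1}(\Phi(Z_{j-1}))$, and split it into $m_j$ durations in uniform Dirichlet proportions. After the last block, use fresh exponentials. This is a surrogate clock.

Put $n=\sum_jm_j=\alpha+O(1)$. By the central limit theorem,
$$\frac{T_n-\tilde T_n}{\sqrt\alpha}\Rightarrow\sum_{j=1}^{k+1}u_j(Z_j-Z_{j-1}).$$
The limit is centered normal with variance $\sum_{j=0}^{k+1}(u_{j+1}-u_j)^2=4\sin^2\frac{\pi}{2k+4}$.

Let $N$ and $\tilde N$ count the real and surrogate completions before $\alpha$. The loss is at most $R\,\mathbb E(\tilde N-N)^+$. The standard relation $N-\alpha=n-T_n+o_P(\sqrt\alpha)$ holds for both clocks, so $(\tilde N-N)/\sqrt\alpha$ has the same normal limit. Both counts are Poisson$(\alpha)$, which gives uniform integrability. Finally, a centered normal with standard deviation $\sigma$ has positive part of mean $\sigma/\sqrt{2\pi}$. $\square$

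The coefficient of $R\sqrt\alpha$ is about $0.564$ with no readings and $0.104$ with ten.

### 4.3 A Surrogate Clock for Every Horizon

When $k$ grows with $\alpha$, some blocks are short and their lengths must still vary slowly. We therefore let the agent carry a pool of time whose gamma shape is a real number. The next lemma bounds the cost of changing that shape. The two monotonicity facts in its proof are known [15]; we include the short argument.

**LEMMA 2.** *If $a,b\ge1$ and $X\sim$ Gamma$(a)$, then*
$$\operatorname{Var}\big(F_b^{-1}(F_a(X))-X\big)\le8(\sqrt b-\sqrt a)^2.$$

PROOF. By symmetry assume $b>a$. Put $\varphi=F_b^{-1}\circ F_a$ and $h(x)=\varphi(x)-x\ge0$. Fix $z>0$.

The function $F_b(zx)-F_a(x)$ has the sign of $zx-\varphi(x)$ and vanishes at $0$ and $\infty$. Its derivative has the sign of the concave function $(b-a)\ln x-(z-1)x+\text{const}$. The signs of the derivative thus occur in the order $-,+,-$, some possibly absent, so the function never passes from positive to negative. Since $z$ is arbitrary, $\varphi(x)/x$ and $h(x)/x$ are nonincreasing.

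The function $F_b(x+z)-F_a(x)$ has the sign of $z-h(x)$. It is positive at $0$ and vanishes at $\infty$. Its derivative has the sign of $(b-1)\ln(x+z)-(a-1)\ln x+\text{const}$, whose signs occur in the order $+,-,+$, some possibly absent. So this function never passes from negative to positive, and $h$ is nondecreasing.

It follows that $\operatorname{Cov}(X,h(X))\ge0$. As $X+h(X)$ has variance $b$, we get $\operatorname{Var}h(X)\le b-a$.

Next let $g(x)=(b-a)x/a$, which has the same mean as $h$. The difference $h-g$ is nonnegative to the left of some $x_0$ and nonpositive to its right, while $h+g$ is nondecreasing. Hence
$$\mathbb Eh^2-\mathbb Eg^2=\mathbb E\big[(h-g)\big(h+g-h(x_0)-g(x_0)\big)\big]\le0,$$
so $\operatorname{Var}h(X)\le(b-a)^2/a$. The smaller of our two bounds is at most $2(b-a)^2/b\le8(\sqrt b-\sqrt a)^2$. $\square$

Given a real $\nu>0$ and an integer $\kappa\ge2$, define
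$$a_j=1+\frac{2\nu}{\kappa}\sin^2\frac{\pi(j-1)}{\kappa},\qquad j=1,\dots,\kappa+1.$$
Then $a_1=a_{\kappa+1}=1$ and $\sum_{j\le\kappa}a_j=\nu+\kappa$. Since $x\mapsto\sqrt{1+x^2}$ is 1-Lipschitz,
$$\sum_{j=1}^\kappa(\sqrt{a_{j+1}}-\sqrt{a_j})^2\le2\pi^2\nu/\kappa^2.\tag{1}$$
Put $m_j=\lfloor a_j\rfloor$, $n_0=0$, $n_j=m_1+\dots+m_j$ and $n=n_\kappa$. Then $\nu\le n\le\nu+\kappa$.

**Algorithm 1** STAGE$(t,\nu,\kappa)$

1. Draw a private exponential variable $Y_1$.
2. For $j=1,\dots,\kappa$:
   * Split $Y_j$ in Dirichlet$(1,\dots,1,a_j-m_j)$ proportions into $m_j$ durations $\tilde E_{n_{j-1}},\dots,\tilde E_{n_j-1}$ and a remainder $G_j$.
   * Execute actions $n_{j-1}+1,\dots,n_j$, following the surrogate clock from $t$.
   * Read the clock to obtain $O_j=T_{n_j}-T_{n_{j-1}}$.
   * Set $X_j=G_j+O_j$ and $Y_{j+1}=F_{a_{j+1}}^{-1}(F_{a_j}(X_j))$.
3. Set $\tilde E_n=Y_{\kappa+1}$.

The variable $\tilde E_0=Y_1$ is discarded. Every other duration is available when it is needed.

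**LEMMA 3.** *STAGE uses $\kappa$ readings, the last after action $n$. The variables $\tilde E_1,\dots,\tilde E_n$ are independent exponentials, independent of the transition variables, and*
$$\mathbb E(T_n-\tilde T_n)^2\le1000\,\nu/\kappa^2.$$

PROOF. Suppose that $Y_j$ is Gamma$(a_j)$ and independent of the surrogate durations drawn earlier. The split then produces $m_j$ new independent exponentials and an independent $G_j\sim$ Gamma$(a_j-m_j)$. The variable $O_j\sim$ Gamma$(m_j)$ is independent of all of these. So $X_j$ is Gamma$(a_j)$ and independent of every surrogate duration drawn so far, and $Y_{j+1}$ has the required property. The claimed law follows by induction. The construction never uses the transition variables.

Summing $Y_j-X_j$ over the blocks, and using $a_1=a_{\kappa+1}$, gives
$$\tilde T_n-T_n=\sum_{j=1}^\kappa\xi_j,\qquad\xi_j=Y_{j+1}-X_j-(a_{j+1}-a_j).$$
Each $\xi_j$ is a centered function of $X_j$. By Lemma 2, $\mathbb E\xi_j^2\le8(\sqrt{a_{j+1}}-\sqrt{a_j})^2$.

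We bound the correlations by a projection argument (compare [7]). Since $m_j\ge a_j-m_j$, we may write $O_j$ as an independent copy $G'_j$ of $G_j$ plus an independent remainder. For a centered square-integrable $f(X_j)$, the conditional expectations given $G_j$ and given $G_j'$ are orthogonal and have equal norms. Bessel's inequality gives
$$\|\mathbb E[f(X_j)\mid G_j]\|_2\le2^{-1/2}\|f(X_j)\|_2.$$
The sequence $X_1,G_2,X_2,G_3,\dots$ is a Markov chain, so $|\mathbb E\xi_i\xi_j|\le2^{-|i-j|/2}\|\xi_i\|_2\|\xi_j\|_2$. Therefore $\mathbb E(\sum_j\xi_j)^2\le6\sum_j\mathbb E\xi_j^2$, and (1) completes the proof. $\square$

## 5. REPLAY ALGORITHM

Replay runs STAGE on most of the remaining time and then restarts. It plans for a time-to-deadline $t$ while holding a safety margin $d\ge0$, so that the real time-to-deadline is at least $t+d$. Times are measured from the start of the current call.

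**Algorithm 2** REPLAY$(t,k,d)$

1. If $t\le0$, act arbitrarily from now on.
2. Otherwise, if $k<512$ or $k\ge8t$ or $d\ge t$, follow this surrogate clock from $t$ forever: read the clock after each of the first $k$ actions and set $\tilde E_i=E_i$ for them, and use private exponentials afterwards.
3. Otherwise, set $\kappa=\lfloor k/128\rfloor$ and run STAGE$(t,7t/8,\kappa)$. Then set $t'=t-\max\{\tilde T_n,\,T_n-d/2\}$ and call REPLAY$(t',k-\kappa,d/2)$.

The algorithm makes at most $k$ readings and uses the MDP only through calls to $\pi^*$. We have not optimized its constants.

### 5.1 Error Analysis

**THEOREM 1.** *There is an absolute constant $C$ such that, for every MDP of Section 3.1, every $\alpha>0$ and every $k\ge0$, some $k$-reading policy has loss at most*
$$C\,\frac{\min\{R\sqrt\alpha,\,B\}}{k+1}.$$

PROOF. Let $H(t,k,d)$ be the maximum over $s$ of $V_s(t)$ minus the expected reward that REPLAY$(t,k,d)$ collects from $s$ within time $t+d$. It is at most 0 for $t\le0$. For $t>0$ we prove, by induction on $k$ and with an absolute constant $K$, that
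$$H(t,k,0)\le\frac{KR\sqrt t}{k+1},\qquad H(t,k,d)\le\frac{KB\sqrt t}{d\,(k+1)^2}\quad(d>0).\tag{2}$$

These bounds imply the theorem. If $R\sqrt\alpha\le B$, call REPLAY$(\alpha,k,0)$. Otherwise call REPLAY$(\alpha-d,k,d)$ with $d=\sqrt\alpha/(k+1)$. By Lemma 1 the margin costs at most $Bd/\sqrt\alpha=B/(k+1)$, and (2) adds at most $KB/(k+1)$.

*Line 2 applies.* No reward is lost if $T_k\ge t$. If $T_k=t-u$ with $u>0$, the number of lost actions is $(N_1-N_2)^+$, where $N_1\sim$ Poisson$(u)$ and $N_2\sim$ Poisson$(u+d)$ are independent.

Let $p=\Pr(T_k<t)$. If $k\ge8t$, then $p\le t^k/k!\le(e/8)^k$. Hence
$$p\le C/(k+1)^2\quad\text{whenever }k<512\text{ or }k\ge8t.\tag{3}$$
For $d=0$, (3) applies and $\mathbb E(N_1-N_2)^+\le\sqrt t$. This gives the first bound in (2).

For $d>0$ we have $H\le Bpq$, where $q=\sup_{u\le t}\Pr(N_1>N_2)$. Clearly $q\le t$. Chernoff's bound gives $\Pr(N_1>N_2)\le e^{-(\sqrt{u+d}-\sqrt u)^2}$, so
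$$q\le\exp\big(-d^2/(6\max\{t,d\})\big).$$
If $d<t$, then $q\le C\sqrt t/d$ and (3) applies. If $d\ge t$, the geometric mean of the two bounds on $q$ gives
$$q\le\sqrt t\,e^{-d/12}\le\frac{C\sqrt t}{d(1+d)^2},$$
and either (3) applies or $k+1\le8(1+d)$. In each case the second bound in (2) follows.

*Line 3 applies.* Now $t>64$, $d<t$ and $k+1\le9t$. Also $(k+1)/160\le\kappa\le t/16$, so $7t/8\le n\le15t/16$. By Lemma 3, $D=T_n-\tilde T_n$ satisfies $\mathbb ED^2\le Ct/(k+1)^2$.

Let $r_1,\dots,r_n$ be the rewards of the stage and $s'$ its final state. The surrogate run is an optimal run, so
$$V_s(t)=\mathbb E\Big[\sum_ir_i\mathbf 1_{\tilde T_i<t}+V_{s'}(t-\tilde T_n)\Big].$$
The recursive call has at least $t'+d/2$ time available and uses fresh randomness. The shortfall from $s$ is therefore at most $\mathbb E\Lambda+\mathbb EH(t',k-\kappa,d/2)$, where
$$\Lambda=\sum_ir_i\big(\mathbf 1_{\tilde T_i<t}-\mathbf 1_{T_i<t+d}\big)+V_{s'}(t-\tilde T_n)-V_{s'}(t').$$

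Both $T_n$ and $\tilde T_n$ are Gamma$(n)$. The event $\max\{T_n,\tilde T_n\}>31t/32$ thus has probability at most $2e^{-ct}$, and on it $\Lambda\le2\min\{Rt,B\}$. Off this event the sum in $\Lambda$ vanishes and $t'\ge t/32$, so Lemma 1 gives
$$\Lambda\le\min\{R,\,B\sqrt{8/t}\}\,(D-d/2)^+.$$
For $d=0$ use $\mathbb ED^+\le\sqrt{\mathbb ED^2}$. For $d>0$ use $(D-d/2)^+\le D^2/(2d)$. The exponentially small terms are absorbed because $d<t$ and $k+1\le9t$. We obtain, respectively,
$$\mathbb E\Lambda\le\frac{CR\sqrt t}{k+1},\qquad\mathbb E\Lambda\le\frac{CB\sqrt t}{d(k+1)^2}.$$

Finally,
$$\mathbb E(t')^+\le\mathbb E(t-\tilde T_n)^+\le t/8+\sqrt t/2\le3t/16,$$
and $k-\kappa+1\ge\frac{127}{128}(k+1)$. By induction and Jensen's inequality, the recursive term is at most
$$2\,(128/127)^2\sqrt{3/16}<0.9$$
times the corresponding right side of (2). So (2) holds for a sufficiently large $K$. $\square$

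### 5.2 Extension to Phase-type Distributions

Theorem 1 applies to a uniformized Phase-type model only if the agent observes the phase changes. We now remove this requirement for $k+1\le\Delta^{1/4}$.

Let $\mathcal D$ be a finite family of laws on $(0,\infty)$ with densities and finite fourth moments. Each transition $(s,a,s')$ has a duration law in $\mathcal D$. Between readings, the agent observes only transitions. In this subsection, constants may depend on $\mathcal D$.

**THEOREM 2.** *For every such MDP, every deadline $\Delta$ and every $k\ge0$, some $k$-reading policy has loss at most*
$$C R\Big(\frac{\sqrt\Delta}{k+1}+k+1\Big).$$

We use two published results.

* *Skorokhod embedding* [8]. A centered law with variance $\sigma^2$ and finite fourth moment is the law of $W(\theta)$, where $W$ is a Brownian motion and $\theta$ is a possibly randomized stopping time with $\mathbb E\theta=\sigma^2$ and $\mathbb E\theta^2<\infty$.
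* *Mean central limit theorem* [10]. Let $X$ be a sum of independent centered variables $X_i$, with total variance $v$. Under the quantile coupling of $X$ with a standard normal $Z$, we have $\mathbb E|X-\sqrt vZ|\le\sum_i\mathbb E|X_i|^3/v$.

PROOF. *Preliminary bounds.* Consider nonnegative increments whose conditional laws are mixtures from a fixed finite family with positive means and finite second moments. For some $\eta>0$, each increment exceeds $\eta$ with conditional probability at least $\eta$. An interval of length $d$ therefore contains at most $C(d+1)$ partial sums on average. Summing over the unit intervals below any level shows that the expected overshoot of that level is at most $C$.

In particular, $V_s(t+d)-V_s(t)\le CR(d+1)$. Moreover, for a stopping time $n$,
$$\mathbb E\,\#\{i\le n:T_i\ge t\}\le1+C\,\mathbb E(T_n-t)^+.\tag{4}$$
Indeed, all but one of these actions start at or after $t$, and conditional mean durations are bounded below.

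*No readings.* Draw each surrogate duration privately from the law of the observed transition. Let $n$ be the first index with $\tilde T_n\ge t$. Then $\mathbb En\le C(t+1)$, and $T_n-\tilde T_n$ is a stopped martingale with second moment at most $C\,\mathbb En$. By (4) and the overshoot bound, the loss is at most $CR(\sqrt t+1)$.

*One stage.* Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of the duration law of the $i$th transition. Choose $0<\rho_1\le\rho_2$ bounding the ratio of mean to variance on $\mathcal D$. Given $2\le\kappa\le t$, put $\nu=t/(2\rho_2)$ and define $a_j$ as in Section 4.3. Draw a private standard normal $Z_0$.

In block $j=1,\dots,\kappa$, draw a Brownian motion $W_j$ conditioned on $W_j(a_j)=\sqrt{a_j}Z_{j-1}$. After each action, continue a Skorokhod embedding in $W_j$ of its centered duration law. The surrogate duration is $\mu_i$ plus the embedded increment. End the block as soon as its total embedding time $\Theta_j$ is at least $a_j$. Then read the real length $O_j$ of the block and set $Z_j=\Phi^{-1}(F(O_j))$, where $F$ is the distribution function of the convolution of the block's duration laws.

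Condition on the Brownian motions, embeddings and transitions through block $j$. The real durations of block $j$ have influenced none of these, so they are independent with their prescribed laws. Hence $Z_j$ is standard normal and independent of the conditioning. It follows that $W_{j+1}$ is an independent Brownian motion. The surrogate run is thus an optimal run, stopped at the last action $n$ of the stage.

Let $\bar\mu_j$ and $v_j$ be the sums of $\mu_i$ and $\sigma_i^2$ over block $j$. Its surrogate length is $\bar\mu_j+W_j(\Theta_j)$. We have three estimates.

1. The overshoot bound gives $\mathbb E(\Theta_j-a_j)\le C$. Hence $\mathbb E|W_j(\Theta_j)-\sqrt{a_j}Z_{j-1}|\le C$.
2. As $\mathbb Ev_j=\mathbb E\Theta_j\le Ca_j$, the block has at most $Ca_j$ actions on average. Hence $\mathbb E(\Theta_j-v_j)^2\le Ca_j$, and $\mathbb E|\sqrt{v_j}-\sqrt{a_j}|\le\mathbb E|v_j-a_j|/\sqrt{a_j}\le C$.
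3. The mean central limit theorem, applied conditionally, gives $\mathbb E|O_j-\bar\mu_j-\sqrt{v_j}Z_j|\le C$.

Since $Z_j$ is independent of $v_j$, the difference $T_n-\tilde T_n$ is within $C\kappa$, in $L^1$, of $\sum_j\sqrt{a_j}(Z_j-Z_{j-1})$. By (1), this sum has variance at most $2+2\pi^2\nu/\kappa^2$. Thus
$$\mathbb E|T_n-\tilde T_n|\le C(\sqrt t/\kappa+\kappa).\tag{5}$$

Next write $\sum_j\Theta_j=\nu+\omega$, where $\omega\ge0$ and $\mathbb E\omega\le C\kappa$. Put
$$\zeta=\Big|T_n-\sum_j\bar\mu_j\Big|+\rho_2\Big|\sum_j(v_j-\Theta_j)\Big|.$$
Both differences are stopped martingales, so $\mathbb E\zeta^2\le C\,\mathbb En\le Ct$. The choice of $\rho_1,\rho_2$ gives
$$\rho_1\nu-\zeta\le T_n\le t/2+\rho_2\omega+\zeta.$$
Consequently $\mathbb E(T_n-t)^+\le\rho_2\mathbb E\omega+\mathbb E\zeta^2/(2t)\le C\kappa$. Also, there are constants $\beta\in(0,1)$ and $t_0$ such that $\mathbb E(t-T_n)^+\le\beta^2t$ for $t\ge t_0$.

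*Recursion.* Put $\kappa=\lfloor(1-\beta)k/2\rfloor$. If $\kappa<2$, $\kappa>t$ or $t<t_0$, use no readings; the resulting loss already has the claimed form. Otherwise run one stage and restart from the real remaining time with $k-\kappa$ readings.

Let $H(t,k)$ be the largest loss of this policy over initial states. By (4), (5) and the bound on increments of $V_s$,
$$H(t,k)\le CR(\sqrt t/\kappa+\kappa)+\mathbb EH(t-T_n,k-\kappa).$$
Assume the theorem for smaller budgets, with constant $K$. By Jensen's inequality, the last term is at most
$$KR\Big(\frac{2\beta}{1+\beta}\cdot\frac{\sqrt t}{k+1}+k+1-\kappa\Big).$$
Since $2\beta/(1+\beta)<1$ and $k+1\le C\kappa$, the induction closes for large $K$. $\square$

## 6. LOWER BOUNDS

We return to exponential durations and make the domain of Section 2 precise.

**THEOREM 3.** *There are absolute constants $c,\alpha_0>0$ with the following property. For all $\alpha\ge\alpha_0$, $R>0$ and $B>0$, there is an acyclic MDP obeying these reward bounds in which, for every $k$ with $k+1\le\alpha/2$, every $k$-reading policy has loss at least*
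$$c\,\frac{\min\{R\sqrt\alpha,\,B\}}{k+1}.$$

PROOF. Put $w=\min\{R\sqrt\alpha,B\}$, $M=\lfloor3\alpha/4\rfloor$, $J=\lfloor\alpha\rfloor$, $L=\lceil\sqrt\alpha\rceil$ and $Q=\lceil\alpha\rceil$.

*The domain.* Site $i\in\{0,\dots,M\}$ is reached after $i$ actions. There the rover chooses $y\in\{0,1/Q,\dots,1\}$. With probability $1/(M+1-i)$ the choice becomes final; otherwise the rover reaches site $i+1$. The site of the final choice is thus uniform and independent of the durations.

After a final choice $y$, the rover follows a chain without decisions, which ends with action $J+L$. Counting from the start of the run:

* actions $M+2,\dots,M+L+1$ each pay $w(1-y^2)/(2L)$;
* actions $J+1,\dots,J+L$ each pay $wy/L$.

All other rewards are zero. Each reward is at most $R$, and the total is at most $w\le B$.

Define
$$p_i(x)=\frac1L\sum_{j=J+1}^{J+L}\Pr(T_j<\alpha\mid T_i=x).$$
Let $y_i$ be the choice that a policy makes at site $i$ if no earlier choice has become final. The early rewards are all collected except with probability at most $e^{-c\alpha}$. Up to an error of $we^{-c\alpha}$, the expected reward is therefore
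$$\frac{w}{M+1}\sum_{i=0}^M\mathbb E\Big[\frac{1+p_i(T_i)^2}{2}-\frac{(y_i-p_i(T_i))^2}{2}\Big].$$
An agent with free readings can keep $|y_i-p_i(T_i)|\le1/Q$. So the loss is at least
$$\frac{w}{2(M+1)}\sum_{i=0}^M\mathbb E\big(y_i-p_i(T_i)\big)^2-\frac{Cw}{\alpha^2}.\tag{6}$$

*Two estimates.* We have $-p_i'(x)=\frac1L\sum_jf_{j-i}(\alpha-x)$. If $|x-i|\le4\sqrt\alpha$, then each shape $j-i$ lies in $[\alpha/4,2\alpha]$ and differs from $\alpha-x$ by at most $6\sqrt\alpha$. By Stirling's formula, there is an absolute $\gamma>0$ such that, for large $\alpha$,
$$-p_i'(x)\ge\gamma/\sqrt\alpha\quad\text{whenever }|x-i|\le4\sqrt\alpha.\tag{7}$$

Next let $X,X'$ be independent Gamma$(m)$ variables, with $m\ge1$ an integer. Their density is at most $1/\sqrt m$. Together with Chebyshev's inequality, this gives
$$\Pr\big(|X-m|\le3\sqrt m,\ |X'-m|\le3\sqrt m,\ |X-X'|\ge\tfrac14\sqrt m\big)\ge1-\tfrac29-\tfrac12>\tfrac14.\tag{8}$$

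*Stale readings.* Let $\tau_i\le i$ be the step of the last reading before the choice at site $i$, or 0 if there is none. On the event $\tau_i=l$, both this event and all of the agent's information are determined by $E_1,\dots,E_l$ and its private randomness. Given that information, $T_i-T_{\tau_i}$ is therefore Gamma$(i-\tau_i)$.

If $|T_{\tau_i}-\tau_i|\le\sqrt\alpha$, then (7) and (8) show that the conditional variance of $p_i(T_i)$ is at least $\gamma^2(i-\tau_i)/(128\alpha)$. This also bounds the conditional mean of $(y_i-p_i(T_i))^2$ from below.

By Kolmogorov's inequality, $\max_{l\le M}|T_l-l|\le\sqrt\alpha$ with probability at least $1/4$. On every run, the readings divide $\{0,\dots,M\}$ into at most $k+1$ intervals. Convexity and $k+1\le\frac23(M+1)$ give
$$\sum_{i=0}^M(i-\tau_i)\ge\frac{(M+1)^2}{2(k+1)}-\frac{M+1}{2}\ge\frac{(M+1)^2}{6(k+1)}.$$
The first term of (6) is thus at least $cw/(k+1)$. It dominates the second for large $\alpha$. $\square$

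For $R=B=1$ this domain can be made a pure reachability problem. In each chain, replace the reward $r_j$ by a jump to the goal with probability $r_j/(1-\sum_{l<j}r_l)$. All expected values are unchanged. Hence, for sufficiently long horizons, order $1/\epsilon$ readings are necessary as well as sufficient for $\epsilon$-optimal reachability.

**PROPOSITION 2.** *For $\alpha\ge\alpha_0$ and $2\le k\le\alpha/2$, there is an MDP with reward bounds $R,B$ in which every policy that reads the clock only after every $\lceil\alpha/k\rceil$th action has loss at least $c\min\{R\sqrt\alpha,B\}/\sqrt k$.*

PROOF. Let $m=\lceil\alpha/k\rceil-1\ge\alpha/(2k)$ and $\bar p=\mathbb Ep_m(T_m)$. Modify the domain above so that its only decision comes after $m$ actions and has two options. One pays $w\bar p/L$ on each early action, and the other pays $w/L$ on each late action.

A policy that has made no reading earns at most $w\bar p$. With a reading, the agent earns at least $w\,\mathbb E\max\{p_m(T_m),\bar p\}-we^{-c\alpha}$. For an independent copy $T_m'$ of $T_m$, (7) and (8) give
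$$\mathbb E(p_m(T_m)-\bar p)^+\ge\tfrac14\mathbb E|p_m(T_m)-p_m(T'_m)|\ge\frac{\gamma}{64}\sqrt{m/\alpha}.$$
This dominates the exponentially small term for large $\alpha$. $\square$

## 7. SUMMARY

For MDPs with a common exponential duration law, we determined the worst-case cost of reading the clock only $k$ times. For large $\lambda\Delta$ and $k+1\le\lambda\Delta/2$, it is
$$\Theta\!\left(\frac{\min\{R\sqrt{\lambda\Delta},\,B\}}{k+1}\right).$$
The upper bound holds for all horizons and budgets. It comes from running an unmodified optimal policy on a surrogate clock that has the correct law and nearly meets the real clock at the deadline.

Two questions remain open. We have not determined the best constant, although Proposition 1 gives a small explicit one for fixed $k$ and long horizons. For hidden phases, we proved the rate $1/k$ only in terms of the per-action reward bound and for $k+1\le\Delta^{1/4}$.
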